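# Exact Submodular Function Minimization with a Persistently Faulty Evaluation Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular function minimization when some answers of the evaluation oracle are wrong and repeating a query returns the same answer. A single wrong value can already make the minimizer unidentifiable, so we ask for a short list of sets that contains one. We show that an *exact* minimizer can be listed under severe faults, and we determine how long the list must be. If each answer is independently wrong with a constant probability of at most $1/4$, by an arbitrary amount, the optimal list size is $n^{(1+o(1))\log_2\log n}$. If an adversary alters $N$ values, it is $\sum_{i\le\log_2N}\binom ni$ up to a polynomial factor. Under independent zero-mean noise of polynomial magnitude, it is $n^{\Theta(\log n)}$ in the worst case. One algorithm attains all three bounds, in time polynomial in the respective bound. A second algorithm reaches any constant accuracy in polynomial time, even when the noise is polynomially larger than the range of the function. Both rest on a robust, constructive form of Topkis's monotonicity theorem.

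## 1 Introduction

A function $f:2^{[n]}\to\mathbb R$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)\qquad(X,Y\subseteq[n]).$$
Given exact values of $f$, *submodular function minimization* (SFM) takes polynomial time [6, 12].

Ito [11] considered SFM with noisy values, motivated by price optimization. His algorithms remove the noise by drawing on many independent oracles. That resource is often missing. A fitted demand model, a simulator with a fixed seed, or a subroutine that fails on certain inputs gives the same wrong answer every time. Its errors also need not be small or have mean zero.

We ask what can be recovered from *one* such oracle. For values with bounded errors, the known guarantee is about $n$ times the largest error [5]. It gives nothing once one value is arbitrarily wrong, or once the noise is comparable to the range of $f$.

We show that the exact minimizer survives these faults, up to a list. We give two algorithms (Theorems 1 and 2) and lower bounds (Theorem 3). Table 1 summarizes them, with $\Phi(n,d):=\sum_{i\le d}\binom ni$.

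**Table 1:** Results for $|f|\le M$. Exact minimization refers to integer-valued $f$.

| Faults | Optimal list size for exact minimization | Error $\varepsilon$ in polynomial time |
|---|---|---|
| $N$ adversarial errors | $\Phi(n,\log_2N)$, up to a factor $n^{O(1)}$ | for constant $\varepsilon/M$, if $N\le n^{O(1)}$ |
| Random outliers at a constant rate | $n^{(1+o(1))\log_2\log n}$ | if and only if $M/\varepsilon\le n^{O(1/\log\log n)}$ |
| Zero-mean noise, $\sigma/\varepsilon\le n^{O(1)}$ | $n^{\Theta(\log n)}$ in the worst case | for constant $\varepsilon/M$ |

The algorithms never estimate a value of $f$. Fix a small set $R$, and take the median or mean of the observed marginal values of an element over the contexts $X\cup Y$, $Y\subseteq R$. By diminishing returns, the result lies between the true marginal values at $X\cup R$ and at $X$. These numbers need not be the marginal values of any function. Nevertheless, we use them to compute in polynomial time a set $A_R$ such that a suitable minimizer $S$ satisfies
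$$S\cap R=\emptyset\ \Rightarrow\ S\subseteq A_R,\qquad R\subseteq S\ \Rightarrow\ A_R\subseteq S.\tag{1}$$
The sets that obey (1) for every $R$ of size $d$ form a family of VC dimension at most $d$. This family is our list.

For the lower bounds, we plant a minimizer of size $r$ by changing only $2^r-1$ values of a fixed function.

## 2 Related Work

*Minimization with inexact values.* Ito [11] obtained error $O(n^{3/2}/\sqrt T)$ from $T$ independent oracles, with a lower bound of $\Omega(n/\sqrt T)$. We keep one oracle and query it adaptively, and we do not address the gap between those bounds. Blais et al. [3] and El Halabi and Jegelka [5] allow small errors in the queried values. The latter obtain error $\varepsilon$ from values accurate to $\varepsilon/(8n)$, and treat larger noise by resampling. We know of no earlier guarantee for general SFM with persistent outliers, or with persistent noise larger than the target error.

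*Persistent noise.* Hassidim and Singer [8] introduced this model for approximate submodular maximization. Their results were extended in [10, 2]. Averaging over the subsets of a small set is their idea. The resulting bias is affordable in an approximation algorithm for maximization, but it can move an exact minimizer, which is why we need (1). Persistent errors have also been studied for sorting [4].

*Tools.* With exact values, (1) follows from the monotonicity theorem of Topkis [16]. Our construction uses the "ellipsoid against hope" method of Papadimitriou and Roughgarden [14], with the regret-matching choice of Hart and Mas-Colell [7]. Its conclusion is analogous to the result of Milgrom and Roberts [13] that adaptive play in supermodular games ends up between the extreme equilibria. Counting candidates by the Sauer–Shelah lemma [15] and enumerating them one coordinate at a time is familiar from the theory of approximable sets [1]. Section 5.5 uses the bounded variation of submodular functions along chains, as in [9].

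## 3 Problem Setting

Let $f:2^{[n]}\to[-M,M]$ be submodular, and let $0<\varepsilon\le M$. A set $X$ is an *$\varepsilon$-minimizer* if $f(X)\le\min f+\varepsilon$. For integer-valued $f$, a $\frac12$-minimizer is an exact minimizer. We assume that $n$ is sufficiently large and that $\log(M/\varepsilon)\le n^{O(1)}$.

The algorithm adaptively queries a fixed table $\hat f:2^{[n]}\to\mathbb R$ and outputs a list of sets. It succeeds if the list contains an $\varepsilon$-minimizer of $f$. It knows $M$, $\varepsilon$, and which of the following models holds, including the parameters.

- **Model 1 (adversarial errors).** The tables $\hat f$ and $f$ differ on at most $N$ sets, where $N\ge1$. The locations and values of the errors are arbitrary.
- **Model 2 (random outliers).** The errors $\hat f(X)-f(X)$ are independent, and each is nonzero with probability at most $p$. Their distributions are otherwise arbitrary and may depend on $X$. Here $p$ is a constant with $0<p<1-1/\sqrt2$. If every error is symmetric about zero, any constant $0<p<1$ is allowed.
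- **Model 3 (zero-mean noise).** The errors are independent, have mean zero, and are $\sigma$-sub-Gaussian.

## 4 Our Contribution

The model enters our algorithms only through an integer $d\ge1$:
$$d=\begin{cases}\lfloor\log_2N\rfloor+2&\text{in Model 1},\\ \log_2\log n+\log_2\log\log n+O(1)&\text{in Model 2},\\ O(\log(n+\sigma/\varepsilon))&\text{in Model 3}.\end{cases}\tag{2}$$

**Theorem 1.** *In each model, a deterministic algorithm outputs at most $(n+1)\Phi(n,d)$ sets in time $n^{O(1)}\Phi(n,d)^2$. The list contains an $\varepsilon$-minimizer with certainty in Model 1, and with probability at least $1-1/n$ in Models 2 and 3.*

**Theorem 2.** *In each model, a randomized algorithm runs in time $n^{O(1)}(2M/\varepsilon)^{O(d)}$ and outputs a list that contains an $\varepsilon$-minimizer with probability $1-O(1/n)$.*

For example, take one of Ito's oracles with values in $\{-1,1\}$, independent across sets. Theorem 2 lists an $\varepsilon$-minimizer in polynomial time for every constant $\varepsilon$, although each set reveals only one persistent bit.

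The following bounds hold even for algorithms that read the whole table.

**Theorem 3.** *Let $1\le r\le k\le n$. Suppose that an algorithm outputs at most $\ell$ sets and lists an exact minimizer with probability at least $1/2$ on every integer-valued instance with $M=k$. Then:*

1. *in Model 1, $\ell\ge\frac12\binom kr$ if $2^r\le N+1$;*
2. *in Model 2, $\ell\ge\frac12(p/2)^{2^r}\binom kr$;*
3. *in Model 3, $\ell\ge\frac1{4e}\binom kr$ if $2^r\le(\sigma/k)^2$.*

These give the lower bounds in Table 1. In Model 1, take $k=n$ and the best admissible $r$. In Model 3, take $k=n$, $\sigma=n^2$ and $r=\lfloor\log_2n\rfloor$. In Model 2, the choice $r=\lfloor\log_2\log_2k\rfloor$ gives $\ell\ge k^{\log_2\log k-O(1)}$. For $k=n$, this matches Theorem 1, including the leading constant of the exponent. It is superpolynomial whenever $k=n^{\omega(1/\log\log n)}$, which after rescaling matches Theorem 2.

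In two cases, the listed set with the smallest observed value is a good single answer.

- Suppose that $f$ is integer-valued and that the outliers of Model 2 only overestimate. The list of Theorem 1 contains a minimizer that depends only on $f$. We therefore obtain an exact minimizer with probability at least $1-p-1/n$.
- Suppose that $f$ takes polynomially bounded nonnegative integer values and that $\hat f(X)=\xi_Xf(X)$, as in [8], with independent mean-one multipliers in $[1-\rho,1+\rho]$, $\rho<1$. We obtain a $\frac{1+\rho}{1-\rho}$-approximation in time $n^{O(\log n)}$.

## 5 Algorithm

### 5.1 Preliminary

Write $f(i\mid X)=f(X\cup\{i\})-f(X)$. Submodularity says that this is nonincreasing in $X\subseteq[n]\setminus\{i\}$. The lemmas below are proved in Appendix A.

**Bracket oracle.** A *bracket oracle* for $f$ receives pairwise disjoint sets $R$, $X$ and $\{i\}$ with $|R|=d$. It returns a number $a_R(i,X)$ such that
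$$f(i\mid X\cup R)-\tau\ \le\ a_R(i,X)\ \le\ f(i\mid X)+\tau.\tag{3}$$
We fix $\tau=\varepsilon/(6000n^5)$.

**Lemma 1.** *Consider an adaptive algorithm that makes at most $n^{O(d)}$ bracket calls. With $d$ as in (2), each call can be answered with $2^{d+1}$ queries to $\hat f$. All the answers satisfy (3), with certainty in Model 1 and with probability at least $1-1/n$ in Models 2 and 3.*

We stop each algorithm at its stated time bound and analyze it assuming (3).

A bracket oracle for $f$ gives one for $f$ plus a known modular function, and one for the restriction of $f$ to a subcube. It also gives one for $X\mapsto f([n]\setminus X)$, namely $-a_R(i,[n]\setminus(X\cup R\cup\{i\}))$.

**Stable sets.** A set is *$\kappa$-stable* for $h$ if it minimizes both $h(X)+\kappa|X|$ and $h(X)-\kappa|X|$. Such a set also minimizes $h$.

**Lemma 2.** *Let $h$ be a set function on at most $n$ elements, and let $\kappa>0$. For all but at most $n$ integers $t$, the function $h(X)+(2t+1)\kappa|X|$ has a $\kappa$-stable set.*

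### 5.2 Separating Sets

The next lemma is our main tool. Its two conclusions may be applied to different functions $h$.

**Lemma 3.** *Let $|U|\le n$ and $0<\kappa\le G$. Suppose that we can query numbers $a(i,X)\in[-G,G]$ for $X\subseteq U$ and $i\in U\setminus X$. In time polynomial in $n$ and $\log(G/\kappa)$, we can compute $A\subseteq U$ such that the following hold for every submodular $h:2^U\to\mathbb R$ and every $S\subseteq U$.*

*(i) If all answers satisfy $a(i,X)\le h(i\mid X)+\kappa/2$, and $S$ minimizes $h(X)+\kappa|X|$ among the subsets of $S$, then $S\subseteq A$.*

*(ii) If all answers satisfy $a(i,X)\ge h(i\mid X)-\kappa/2$, and $S$ minimizes $h(X)-\kappa|X|$ among the supersets of $S$, then $A\subseteq S$.*

Let $h:2^V\to\mathbb R$ be submodular, with a bracket oracle, and let $\kappa\ge2\tau$. For a $d$-set $R\subseteq V$, let $A_R$ be the output of Lemma 3 for $U=V\setminus R$ and $a=a_R$.

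Every $\kappa$-stable set $S$ of $h$ then satisfies (1). If $S\cap R=\emptyset$, apply (i) to the restriction of $h$ to $2^U$. If $R\subseteq S$, apply (ii) to $h(\cdot\cup R)$ and $S\setminus R$.

For $W\subseteq V$, call $Z\subseteq W$ *consistent on $W$* if every $d$-set $R\subseteq W$ satisfies
$$Z\cap R=\emptyset\ \Rightarrow\ Z\subseteq A_R,\qquad R\subseteq Z\ \Rightarrow\ A_R\cap W\subseteq Z.$$
Thus $S\cap W$ is consistent on $W$ whenever $S$ is $\kappa$-stable.

**Lemma 4.** *At most $\Phi(|W|,d)$ sets are consistent on $W$. Given the sets $A_R$, they can be enumerated in time $n^{O(1)}\Phi(|W|,d)^2$. Any two of them satisfy*
$$|Z\triangle Z'|\le\big||Z|-|Z'|\big|+2d.\tag{4}$$

### 5.3 Proof of Theorem 1

**Algorithm 1.** Set $\kappa=\varepsilon/(2n^2)$. For each $t=0,1,\dots,n$:

1. Let $h(X)=f(X)+(2t+1)\kappa|X|$.
2. Compute $A_R$ for every $d$-set $R\subseteq[n]$.
3. Output all sets that are consistent on $[n]$.

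By Lemma 2, for some $t\le n$ the function $h$ has a $\kappa$-stable set $S$. This set is consistent, so it is output. It minimizes $f(X)+2t\kappa|X|$, and hence
$$f(S)\le\min f+2t\kappa n\le\min f+\varepsilon.$$
Lemma 4 bounds the list size and the cost of Step 3. Step 2 costs $n^{O(1)}2^d\binom nd\le n^{O(1)}\Phi(n,d)^2$. Lemma 1 gives the success probability. ∎

### 5.4 Shrinking the Ground Set

For Theorem 2, we enumerate consistent sets only on small sets $W$. This locates a stable set approximately in Hamming distance.

**Lemma 5.** *Let $h:2^V\to\mathbb R$ be submodular, with a bracket oracle and a $\kappa$-stable set $S$, where $\kappa\ge2\tau$. Let $L\ge2$ be an integer, and let $\max\{|V|,dL^2\}\le m\le n$. In time $n^{O(1)}L^{O(d)}$, we can compute $L+1$ sets, called centers, one of which satisfies $|Z\triangle S|\le12m/L$.*

We then penalize the distance from a center and discard elements.

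**Lemma 6.** *Let $h:2^V\to\mathbb R$ be submodular, with a bracket oracle. Let $\gamma\ge6\tau$, and let $Z,P\subseteq V$ be disjoint with $|P|\ge d$. In time $n^{O(1)}4^{|P|}$, we can compute $B\supseteq Z\cup P$ with the following properties.*

*(i) $B$ contains every minimizer $S'$ of $h(X)+\gamma|X\triangle Z|$ that satisfies $|P\setminus S'|\ge d$.*

*(ii) Some $C\supseteq B$ satisfies $h(C\setminus E)-h(C)\ge\gamma|E|/3$ for all $E\subseteq C\setminus(Z\cup P)$.*

### 5.5 Proof of Theorem 2

Set
$$K=\lceil1300M/\varepsilon\rceil,\quad L=12K^2,\quad d'=d+2\lceil\log_2n\rceil,\quad m_j=n/K^j,$$
$$\gamma_*=M/(Kn),\qquad\kappa=\gamma_*/(2n^4).$$
Then $\kappa\ge2\tau$ and $\gamma_*\ge6\tau$. Let $J$ be the least $j\ge0$ with $m_j\le d'L^2$. We have $K^J\le n$, and $m_{j+1}>8d'$ for $j<J$.

The algorithm explores a tree. A node at depth $j$ holds a subcube $I_j$ with at most $m_j$ free elements. It also holds a function $f_j$, which is $f$ plus a known nonnegative modular function. The root holds $2^{[n]}$ and $f$.

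**Algorithm 2.** At depth $J$, run Algorithm 1 on $f_J$ over $I_J$ with accuracy $\varepsilon/2$, and output its list. At depth $j<J$, proceed as follows.

1. Draw $t$ uniformly from $\{0,\dots,n^3-1\}$, and put $h_j(X)=f_j(X)+(2t+1)\kappa|X|$.
2. Apply Lemma 5 to $h_j$ on $I_j$ with $m=m_j$. Perform Steps 3 and 4 for each center $Z\in I_j$.
3. For $\gamma=\gamma_*,2\gamma_*,4\gamma_*,\dots$, construct a subcube of $I_j$ that contains $Z$. If at most $m_{j+1}/2$ free elements lie outside $Z$, keep the top of $I_j$. Otherwise, draw a uniform $2d'$-subset $P$ of these elements, and take as the top the set $B$ of Lemma 6. Construct the bottom in the same way after complementing all sets.
4. Stop at the first $\gamma=\gamma_j$ whose subcube has at most $m_{j+1}$ free elements. Create a child with this subcube as $I_{j+1}$ and with $f_{j+1}(X)=h_j(X)+\gamma_j|X\triangle Z|$.

**Running time.** The term added in Step 1 has coefficients at most $\gamma_*/n$. The coefficients of the modular function $h_j-f$ are therefore bounded in absolute value by
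$$\Gamma_j:=\gamma_*+\sum_{i<j}\gamma_i.$$
Put $\delta_j=\max\{0,\gamma_j/6-\Gamma_j\}$. If $\delta_j>0$, then $\gamma_j/2$ was tried and rejected. Its top or its bottom was thus at distance more than $m_{j+1}/2$ from $Z$. Call $j$ an *upper* or a *lower* level accordingly, choosing upper if both apply.

At an upper level, Lemma 6(ii) gives a set $C_j\in I_j$ and a set $D_j\subseteq C_j\setminus Z$ with $|D_j|>m_{j+1}/2-2d'>m_{j+1}/4$, such that
$$f(C_j\setminus E)-f(C_j)\ge\delta_j|E|\qquad(E\subseteq D_j).\tag{5}$$
Lower levels satisfy the complementary statement. Taking $E=D_j$ shows that, at every level,
$$\delta_jm_{j+1}\le8M.\tag{6}$$
Consequently $\Gamma_{j+1}\le7\Gamma_j+6M$. Since $7^J\le n$, every $\gamma_j$ is $O(nM)$. Step 3 therefore tries $O(\log n)$ values.

The tree has at most $(L+1)^J\le n^3$ leaves. Each internal node costs $n^{O(1)}K^{O(d)}$ by Lemmas 5 and 6. So does each leaf, because
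$$\Phi(d'L^2,d)\le(ed'L^2/d)^d\le e^{d'}L^{2d}.$$
This proves the time bound.

**A good path.** We follow one path from the root. By Lemma 2, with probability at least $1-n^{-2}$ the function $h_j$ has a $\kappa$-stable set $S_j$ on $I_j$. Follow a center $Z_j$ with
$$|Z_j\triangle S_j|\le12m_j/L=m_{j+2}.$$

For each $\gamma$ tried, fix a minimizer $S'$ of $h_j(X)+\gamma|X\triangle Z_j|$ over $I_j$ before $P$ is drawn. Since $S_j$ minimizes $h_j$, we have $|S'\triangle Z_j|\le|S_j\triangle Z_j|\le m_{j+2}$. Thus $S'$ occupies at most a $2/K$ fraction of the elements from which $P$ is drawn, and
$$\Pr[\,|P\setminus S'|<d\,]\le\binom{2d'}{d'}(2/K)^{d'}\le n^{-2}.$$
The same bound applies to the bottom. With probability $1-O(n^{-2}\log^2n)$, none of these failures occurs on the path. By Lemma 6(i), $I_{j+1}$ then contains a minimizer of $f_{j+1}$ over $I_j$. Hence
$$\min_{I_{j+1}}f_{j+1}\le h_j(S_j)+\gamma_jm_{j+2}\le\min_{I_j}f_j+\gamma_*+\gamma_jm_{j+2}.\tag{7}$$

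**The total loss.** We show that $\Sigma:=\sum_{j<J}\gamma_jm_{j+1}$ is $O(M)$, independently of the depth.

Let $j\le J-2$. The set $S_{j+1}$ minimizes $f_{j+1}$ over $I_{j+1}$ up to an error of $\gamma_*$, and $h_j(S_{j+1})\ge h_j(S_j)$. The first inequality in (7) therefore gives
$$|S_{j+1}\triangle Z_j|\le m_{j+2}+\gamma_*/\gamma_j\le2m_{j+2}.$$
Every member of $I_{j+2}$ is within distance $m_{j+2}$ of $Z_{j+1}$, which is within distance $m_{j+3}$ of $S_{j+1}$. So every member of $I_{j+2}$ is within distance $4m_{j+2}$ of $Z_j$.

Write $B_j$ for the top of $I_j$. At an upper level $j\le J-2$, put $E_j=D_j\setminus B_{j+2}$. Then
$$E_j\subseteq B_j\setminus B_{j+2},\qquad|E_j|\ge m_{j+1}/4-4m_{j+2}\ge m_{j+1}/8.$$
Consider the upper levels of one parity. Starting from $[n]$, remove their sets $E_j$ in increasing order of $j$. Just before $E_j$ is removed, the current set still contains $B_j\supseteq C_j$. By (5) and submodularity, the removal raises $f$ by at least $\delta_j|E_j|$. The total rise is at most $2M$, so these levels contribute at most $16M$ to $\sum_j\delta_jm_{j+1}$.

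The same argument applies to the other parity and, after complementation, to lower levels. Using (6) for $j=J-1$, we obtain $\sum_j\delta_jm_{j+1}\le72M$. Therefore
$$\frac\Sigma6\le72M+\sum_{j<J}\Gamma_jm_{j+1}\le73M+\frac{\Sigma}{K-1},$$
which gives $\Sigma\le600M$. Summing (7) yields
$$\min_{I_J}f_J\le\min f+J\gamma_*+\Sigma/K\le\min f+601M/K\le\min f+\varepsilon/2.$$
Since $f\le f_J$, the list output at this leaf contains an $\varepsilon$-minimizer of $f$.

Finally, the algorithm makes $n^{O(d)}$ bracket calls, because either $K\le n$ or $J=0$. Lemma 1 thus applies. ∎

## 6 Lower Bound

### 6.1 Construction of Hard Instance

For $S\subseteq[k]$, define
$$f_S(X)=k\cdot\mathbf 1[X\not\subseteq S]-|X\cap[k]|\qquad(X\subseteq[n]).$$
The first term is a coverage function and the second is modular, so $f_S$ is submodular. It is integer-valued, and $|f_S|\le k$.

Let $|S|=r\ge1$. Subsets $X$ of $S$ have value $-|X|$, and all other sets have nonnegative value. Hence $S$ is the unique minimizer. Moreover, $f_S-f_\emptyset$ equals $-k$ on the $2^r-1$ nonempty subsets of $S$ and vanishes elsewhere.

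### 6.2 Proof of Theorem 3

For each model, we specify a law $\mathbb P_S$ of the table for $f_S$, and we include the algorithm's randomness in this law. Let $\mathcal E_S$ be the event that $S$ is listed. For $S$ uniform among the $r$-subsets of $[k]$,
$$\mathbb E_S\,\mathbb P_\emptyset(\mathcal E_S)\le\ell\Big/\binom kr,\qquad\mathbb E_S\,\mathbb P_S(\mathcal E_S)\ge\frac12.\tag{8}$$

**Model 1.** The table $f_\emptyset$ is admissible for every $f_S$. Take $\mathbb P_S=\mathbb P_\emptyset$ in (8).

**Model 2.** Answer correctly on subsets of $S$. On every other set, add an error of $+k$ or $-k$, each with probability $p/2$, and no error otherwise. Then $\mathbb P_S$ is $\mathbb P_\emptyset$ conditioned on the error being $-k$ on every nonempty subset of $S$. Hence $\mathbb P_S(\mathcal E_S)\le(p/2)^{-2^r}\mathbb P_\emptyset(\mathcal E_S)$, and (8) gives the claim.

**Model 3.** Add independent $\mathcal N(0,\sigma^2)$ errors. The likelihood ratio of $\mathbb P_S$ to $\mathbb P_\emptyset$ has second moment $\exp((2^r-1)k^2/\sigma^2)\le e$ under $\mathbb P_\emptyset$. By Cauchy–Schwarz, $\mathbb P_S(\mathcal E_S)^2\le e\,\mathbb P_\emptyset(\mathcal E_S)$. Averaging over $S$ and using (8) gives $1/4\le e\ell/\binom kr$. ∎

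## 7 Conclusion and Open Questions

One faulty oracle determines an exact minimizer of a submodular function up to a list, whose optimal size we have identified in three fault models. At constant accuracy, a list can be computed in polynomial time.

Several questions remain. We do not know whether asymmetric outliers can be tolerated at every rate below $1/2$. Our algorithms query the full cube, so they do not cover the general distributive lattices of [11]. We have also made no attempt to reduce the polynomial factors, which are large.

## A Proof of Lemmas

### A.1 Proof of Lemma 1

Query the $2^d$ differences $\hat f(i\mid X\cup Y)$, $Y\subseteq R$. They involve disjoint pairs of sets, and each true difference lies in $[f(i\mid X\cup R),f(i\mid X)]$. Take their median in Models 1 and 2, and their mean in Model 3. Clip the result to $[-2M,2M]$ and round it to within $\tau/2$. It suffices to prove (3) with $\tau/2$ in place of $\tau$ before clipping and rounding.

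**Model 1.** At most $N<2^{d-1}$ differences are wrong, so the median lies in the interval.

**Model 2.** There is a constant $\beta>0$ such that each difference is too large with probability at most $\frac12-\beta$, and too small with probability at most $\frac12-\beta$. We may take $\beta=(1-p)^2-\frac12$ in general, and $\beta=(1-p)^2/2$ for symmetric errors.

Call a triple $(R,X,i)$ *bad* if at least half of its differences are too large or at least half are too small. A triple that is not bad has a valid median. By Hoeffding's inequality, a fixed triple is bad with probability at most $2\exp(-2\beta^22^d)$.

To account for adaptivity, let $Q=n^{O(d)}$ bound the number of queries to $\hat f$. Fix $t\le Q$ and a pair $(R,i)$. Consider the subcube of sets that agree with the $t$-th queried set outside $R\cup\{i\}$. This subcube is determined by the history before the $t$-th answer. So is the event that none of its members has been queried earlier. On that event, its values have their original product law, conditionally on the history.

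The subcube of every triple used by the algorithm is touched for the first time at some $t$. Hence the probability that a bad triple is used is at most
$$2Qn^{d+1}\exp(-2\beta^22^d).$$
This is at most $1/n$ when $2^d$ is a sufficiently large constant multiple of $\log n\log\log n$.

**Model 3.** The error of the mean is sub-Gaussian with variance proxy $2^{1-d}\sigma^2$. Its absolute value exceeds $\tau/2$ with probability at most $2\exp(-2^d\tau^2/(16\sigma^2))$. A union bound over the at most $n3^n$ triples proves the claim. ∎

### A.2 Proof of Lemma 2

The function $\lambda\mapsto\min_X\{h(X)+\lambda|X|\}$ is concave and piecewise linear, with slopes in $\{0,\dots,n\}$. It therefore has at most $n$ breakpoints. If $(2t\kappa,(2t+2)\kappa)$ contains none of them, a set that is optimal at the midpoint is optimal at both ends. ∎

### A.3 Proof of Lemma 3

We may assume $U\ne\emptyset$. Given $x\in[0,1]^U$, order $U$ by decreasing $x_i$. Let $X_i$ be the set of predecessors of $i$, and put $g_i=a(i,X_i)$.

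**Two inequalities.** Let $C$ be a prefix of the order. Under the assumptions of (i), add the elements of $S\setminus C$ to $C$ in order. The context at which $i$ is added is contained in $X_i$. Hence
$$\sum_{i\in S\setminus C}h(i\mid X_i)\le h(S\cup C)-h(C)\le h(S)-h(S\cap C)\le-\kappa|S\setminus C|.$$
Under the assumptions of (ii), add the elements of $C\setminus S$ to $C\cap S$ in order. The context now contains $X_i$. Hence
$$\sum_{i\in C\setminus S}h(i\mid X_i)\ge h(C)-h(C\cap S)\ge h(C\cup S)-h(S)\ge\kappa|C\setminus S|.$$
Replace $h(i\mid X_i)$ by $g_i$, at a cost of $\kappa/2$ per term. Then average over $C=\{i:x_i\ge\theta\}$, with $\theta$ uniform in $(0,1]$. In cases (i) and (ii), respectively, we obtain
$$\sum_{i\in S}g_i(1-x_i)\le-\frac\kappa2\sum_{i\in S}(1-x_i),\qquad\sum_{i\notin S}g_ix_i\ge\frac\kappa2\sum_{i\notin S}x_i.\tag{9}$$

**A mixture of query points.** Put $\eta=\kappa/(5n)$. We find points $x^t$, with associated vectors $g^t$, and convex weights $\lambda_t$ such that
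$$\sum_t\lambda_tg_i^t(1-x_i^t)\ge-\eta,\qquad\sum_t\lambda_tg_i^tx_i^t\le\eta\qquad(i\in U).\tag{10}$$
This step uses no property of $a$ other than $|a|\le G$.

Run the central-cut ellipsoid method in dimension $D=2|U|$, starting from the ball circumscribed about $[0,1]^D$. If the center lies outside this cube, cut in the direction of a violated facet. Otherwise, write the center as $(u,v)$ and put $x_i=u_i/(u_i+v_i)$, with $0/0:=0$. Compute $g$ and
$$w=\big((g_i(1-x_i))_{i\in U},\ (-g_ix_i)_{i\in U}\big).$$
If $w=0$, this single point satisfies (10), and we stop. Otherwise, keep the half-space $\{z:\langle w,z\rangle\le0\}$. This is a central cut, because $u_i(1-x_i)=v_ix_i$ for every $i$.

Let $\rho=\eta/(2nG)$. After $O(n^2\log(nG/\kappa))$ cuts, the ellipsoid has volume less than $\rho^D$. The standard rounding of the ellipsoid method [6, Chapter 3] keeps all bit lengths polynomial.

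Suppose that a probability vector $z\in\mathbb R^D$ satisfied $\langle w^t,z\rangle<-\eta$ for every generated $w^t$. Since $\|w^t\|_1\le nG$, the box $z/2+[0,\rho]^D\subseteq[0,1]^D$ would survive every cut. This contradicts the volume bound. By the minimax theorem, some convex combination of the $w^t$ has all coordinates at least $-\eta$. This is (10), and linear programming finds the weights.

**Rounding.** Let $\bar x=\sum_t\lambda_tx^t$, and return $A=\{i:\bar x_i\ge1/2\}$. In case (i), (9) and (10) give
$$\sum_{i\in S}(1-\bar x_i)\le2n\eta/\kappa=2/5,$$
so $S\subseteq A$. In case (ii), they give $\sum_{i\notin S}\bar x_i\le2/5$, so $A\subseteq S$. ∎

### A.4 Proof of Lemma 4

Let $Z$ and $Z'$ be consistent on $W$. If $Z'\setminus Z$ contains a $d$-set $R$, then
$$Z\subseteq A_R\cap W\subseteq Z'.$$
Hence $\min\{|Z\setminus Z'|,|Z'\setminus Z|\}<d$, which gives (4).

The same inclusion shows that no $(d+1)$-set $R\cup\{e\}$ is shattered, because the traces $\{e\}$ and $R$ cannot both occur. The Sauer–Shelah lemma [15] states that a family of subsets of $W$ that shatters no $(d+1)$-set has at most $\Phi(|W|,d)$ members.

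If $Z$ is consistent on $W$ and $W'\subseteq W$, then $Z\cap W'$ is consistent on $W'$. We may therefore add the elements of $W$ one at a time, extend each surviving set in both ways, and discard the inconsistent extensions. Each round checks at most $2\Phi(|W|,d)$ sets against at most $\binom{|W|}d$ sets $R$. ∎

### A.5 Proof of Lemma 5

Choose a prime $q\in[m,2m]$, identify $V$ with a subset of $\mathbb Z_q$, and put $s=dL^2\le q$. For $u,v\in\mathbb Z_q$ with $v\ne0$, define the block
$$W=V\cap\{u+vt:0\le t<s\}.$$
Blocks are counted with multiplicity. Enumerate the consistent sets on every block. Since $\Phi(s,d)\le(eL^2)^d$, this takes time $n^{O(1)}L^{O(d)}$.

For each $k\in\{0,dL,2dL,\dots,s\}$, choose on every block a consistent set $Z_W$ whose size is closest to $k$. The center $Z$ for $k$ consists of the elements that belong to $Z_W$ for more than half of the blocks containing them.

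For uniform $(u,v)$, any two of the $s$ points $u+vt$ form a uniform pair of distinct elements of $\mathbb Z_q$. Hence $|S\cap W|$ has mean $s|S|/q$ and variance at most $s/4$. Take $k$ within $dL/2$ of this mean. Since $S\cap W$ is consistent, the choice of $Z_W$ and (4) give
$$\mathbb E\,|Z_W\triangle(S\cap W)|\le2\,\mathbb E\big||S\cap W|-k\big|+2d\le\sqrt s+dL+2d\le3dL.$$
Each element lies in a fraction $s/q$ of the blocks. Each element of $Z\triangle S$ is misclassified by at least half of the blocks that contain it. Thus $|Z\triangle S|\cdot s/(2q)\le3dL$, which gives $|Z\triangle S|\le12m/L$. ∎

### A.6 Proof of Lemma 6

Put $U=V\setminus(Z\cup P)$ and $\kappa=\gamma/3$. Apply Lemma 3 to
$$a(i,X)=2\kappa+\min_{R\subseteq P,\ |R|=d}a_R\big(i,\ X\cup Z\cup(P\setminus R)\big),$$
and return $B=Z\cup P\cup A$.

For (i), choose a $d$-set $R\subseteq P\setminus S'$, and let
$$h_0(X)=h(X\cup Z\cup(P\setminus R))+2\kappa|X|.$$
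Then $a(i,X)\le h_0(i\mid X)+\tau$. For $E\subseteq S'\cap U$, the optimality of $S'$ gives $h(S')-h(S'\setminus E)\le-3\kappa|E|$. By submodularity, this inequality persists when $S'$ is replaced by its superset $(S'\cap U)\cup Z\cup(P\setminus R)$. Thus $S'\cap U$ minimizes $h_0(X)+\kappa|X|$ among its own subsets. Lemma 3(i) gives $S'\cap U\subseteq A$, so $S'\subseteq B$.

For (ii), let $h_1(X)=h(X\cup Z\cup P)+2\kappa|X|$. The lower bound in (3) applies to every term of the minimum, so $a(i,X)\ge h_1(i\mid X)-\tau$. Let $S$ minimize $h_1(X)-\kappa|X|$ over $2^U$. Lemma 3(ii) gives $A\subseteq S$, so $C=Z\cup P\cup S$ contains $B$. Comparing $S$ with $S\setminus E$ yields $h(C\setminus E)-h(C)\ge\kappa|E|$ for all $E\subseteq S$. ∎
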